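\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{\textsc{Long Cascades}: A Sharp Lock-In Threshold for\\ Maximum Adjacency Search in Sparse Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum adjacency search (MAS) repeatedly activates the node with the most active neighbors. Contagion-based rewiring rests on the expectation that this rule fills one community before it enters another. We determine when it does so in the two-class stochastic block model with polylogarithmic average degree $d$ and affinity $\theta$. For small $\theta$, with ties broken in queue order, the cascade has a sharp lock-in length
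\[
\ell^*=\frac{n\log n\,\log(1/\theta)}{2d\theta^2\log d}.
\]
Up to step $\ell^*$ the active set is balanced to first order. After it, almost every activation lies in the seed's class, until that class is exhausted. This gives the limiting homophily of sequential MAS rewiring, its optimal walk length, and a phase transition at $\ell^*=n$, which lies below the information-theoretic threshold for exact recovery. For any fixed $\theta\in(0,1)$, a single linear-time cascade classifies all but $o(n)$ nodes once $d\gg\log n/\log\log n$. Two-hop reinforcement gives no gain in homophily at these degrees.
\end{abstract}

\section{Introduction}

Graph rewiring supplies a learning architecture with neighborhoods that are meant to agree with the labels better than the input edges do. Chaitanya, Le and Ruiz \cite{CLR} build such neighborhoods from contagions: a cascade grows from each seed, and the nodes that it activates become candidate neighbors. One of their two rules is maximum adjacency search (MAS), which they motivate by its tendency to stay inside cohesive regions. Their label guarantees concern walk counts and a one-round threshold rule in dense stochastic block models (SBMs). They leave open an end-to-end guarantee for the sequential process.

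The sequential process is hard to analyze because each choice changes the scores that decide the next one. In a sparse graph this feedback is essential. Neighborhoods are trees, so counting short walks reveals only distance. The seed's influence also decays with each generation, and has almost vanished by the time that nodes with two active neighbors become common. It is not evident that a greedy rule, which never reverses a decision, can recover from this.

We show that it can, and we compute how long the recovery takes. The feedback multiplies the remaining bias by $e^{(2+o(1))d\theta^2x}$ while a fraction $x$ of the nodes is activated. This yields the first-order trajectory of the cascade (Theorem~\ref{thm:main}), a sharp recovery threshold (Corollary~\ref{cor:rec}), and an end-to-end homophily formula for sequential MAS rewiring in the sparse assortative SBM (Corollary~\ref{cor:hom}). The search uses neither $d$ nor $\theta$, and needs no sample splitting.

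\section{Related Work}

\textit{\textbf{Adjacency Search and Greedy Partitioning.}}
MAS is the maximum cardinality search of Tarjan and Yannakakis \cite{TY} and the ordering behind the minimum-cut algorithm of Nagamochi and Ibaraki \cite{NI}. It was used for node embeddings in \cite{CJB}. The certificates in \cite{CLR} bound the effective resistance and edge connectivity of activated nodes, but do not control their labels. A related growing heuristic initializes multilevel partitioners \cite{KK}. Condon and Karp \cite{CK} analyze a different linear-time greedy algorithm when the two edge probabilities differ by at least $n^{-1/2+\epsilon}$, which forces polynomial degree. We know of no earlier recovery guarantee for MAS at polylogarithmic degree.

\textit{\textbf{Contagion and Recovery in Block Models.}}
The final size of a fixed-threshold contagion is studied in \cite{JLTV} for random graphs and in \cite{TGL} for the SBM. Linear diffusion from seeds is studied in \cite{KUK}. The thresholds for unrestricted algorithms are known \cite{Abbe,ABH,MNS}. Almost exact recovery is possible when $d\theta^2\to\infty$, and for small $\theta$ the exact recovery threshold is $d\theta^2\sim2\log n$. Our results locate a single cascade on this scale.

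\textit{\textbf{Proof Techniques.}}
Giving each node its own exposure clock goes back to Sellke \cite{Sel}; see also \cite{JLTV}. The initial phase is a Kesten--Stigum process \cite{KS}. Comparison principles for systems that remove their top particle appear in \cite{DFPS}, and their link with optimal stopping in \cite{EJ}. The single-crossing argument in Appendix~\ref{app:front} follows the idea of \cite{KPP}. We prove the versions that we need. The new step is the analysis of two populations that share one removal boundary and drive each other's clocks.

\section{Preliminary Definitions}

\textit{\textbf{Sparse SBM.}}
The nodes $1,\dots,n$ have independent uniform labels $y_u\in\{\pm1\}$. Given the labels, each pair $uw$ is an edge independently with probability $p(1+\theta y_uy_w)$, where $p=d/n$. The homophily $h_{G'}$ of a graph $G'$ on these nodes is the fraction of its edges that join equal labels.

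\textit{\textbf{Maximum Adjacency Search (MAS).}}
Fix a seed $v$ and a radius $r\ge1$. The initial active set $S_0$ is the ball of radius $r$ around $v$. For $r=1$ this is the initialization of \cite{CLR} with $R=N(v)$. The \emph{support} of an inactive node is its number of active neighbors, and each step activates a node of maximum support.

Ties are broken in \emph{queue order}: the node that reached its present support first is preferred. Here $S_0$ counts as one step, and remaining ties go to the smallest name. With one queue per support value, the full search takes $O(|V|+|E|)$ time.

List the nodes as $u_1,\dots,u_n$ in order of activation, starting with $S_0$ in breadth-first order. The \emph{bias} after $t$ activations is
\[
m(t)=y_v\sum_{i\le t}y_{u_i}.
\]
Thus $(t+m(t))/2$ of the first $t$ nodes belong to the seed's class.

\section{\textsc{Long Cascades}: Lock-In}

Put
\[
L=\frac{\log n}{\log d},\qquad H=L\log\frac1\theta,\qquad \ell^*=\frac{nH}{2d\theta^2}.
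\]

\begin{assumption}[Sparsity]\label{as1}
We have $2\le d\le(\log n)^{O(1)}$ and $0<\theta\le\theta_0$ for a constant $\theta_0<1$.
\end{assumption}

\begin{assumption}[Walk Length]\label{as2}
We have $\ell\le n$ and $\ell^*/\ell\to\tau<\infty$. If $\tau>0$, then also $\theta\log d\to0$.
\end{assumption}

\begin{assumption}[Seed Radius]\label{as3}
The radius $r$ is fixed and $(d\theta^2)^{r+1}/d\to\infty$.
\end{assumption}

Under the first two assumptions, the third holds for every large enough constant $r$. It holds for $r=1$ whenever $d\theta^4\to\infty$, and in particular for fixed $\theta$.

\begin{theorem}[Lock-In of a Single Cascade]\label{thm:main}
Under Assumptions~\ref{as1}--\ref{as3},
\[
\frac1\ell\,\max_{t\le\ell}\Bigl|\,m(t)-\min\bigl\{(t-\ell^*)_+,\ n-t\bigr\}\Bigr|\longrightarrow0
\qquad\text{in probability.}
\]
\end{theorem}
\begin{proof}
This follows from the three lemmas in Section~\ref{sec:walk}; see Appendix~\ref{app:main}.
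\end{proof}

\subsection{Effect of Lock-In on Recovery and Label Homophily}

\begin{corollary}[Sharp Recovery Threshold]\label{cor:rec}
Suppose that the assumptions hold with $\ell=n$. The following hold with high probability.
\begin{enumerate}
\item[(i)] If $\tau<1$, the first $(1+\tau)n/2$ activated nodes contain all but $o(n)$ nodes of the seed's class and $\tau n/2+o(n)$ nodes of the other class.
\item[(ii)] If $\tau\ge1$, every initial segment of the activation order has bias $o(n)$.
\end{enumerate}
\end{corollary}

For fixed $\theta$ and $d\gg\log n/\log\log n$ we have $\tau=0$. The first half of the order is then the seed's class, up to $o(n)$ errors. This covers edge probabilities $a\log n/n$ and $b\log n/n$ for \emph{all} constants $a>b>0$.

For $d=(\log n)^{\alpha}$ with $\alpha>1$ and $d\theta^2=\gamma\log n$, we have $\tau=(\alpha-1)/(4\alpha\gamma)$. The transition occurs at $\gamma=(\alpha-1)/(4\alpha)<1/4$, whereas exact recovery requires $\gamma\ge2$.

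\begin{corollary}[End-to-End Homophily]\label{cor:hom}
Suppose that Assumptions~\ref{as1}--\ref{as3} hold.
\begin{enumerate}
\item[(i)] Run one cascade of length $\ell$ from every seed. Apply the top-$k$ rule of \cite{CLR}, with $k\le(\log n)^{O(1)}$ and random tie-breaking, and symmetrize. The resulting graph satisfies
\[
h_{G^*}=\frac12+\frac{\min\{(\ell-\ell^*)_+,\ n-\ell\}}{2\ell}+o_P(1).
\]
\item[(ii)] Let $\ell=n$ and fix $k$. Run one cascade in total, and join each $u_t$ to $u_{t+1},\dots,u_{t+k}$. This takes $O(|V|+|E|)$ time and gives homophily at least $1-\tau-o_P(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main} for both corollaries.
\end{proof}

When $\ell^*<n$, the formula in (i) is maximized at $\ell=(n+\ell^*)/2$, where it equals $n/(n+\ell^*)$. It tends to one whenever $\ell^*\ll\ell\le n/2$. By comparison, a typical radius-two ball is a tree, so top-$k$ two-hop rewiring has homophily $(1+\theta^2)/2+o_P(1)$. The input graph already has $(1+\theta)/2+o_P(1)$.

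\subsection{Origin of the Critical Walk Length $\ell^*$}\label{sec:walk}

\textit{\textbf{Setting.}}
Fix $\varepsilon>0$ and suppose in addition that $\ell\le(1-\varepsilon)n$. Measure time by $s=pt$, and call the multiples of $p$ \emph{grid times}. Put
\[
\mu(pt)=p\,m(t),\qquad D=p\ell,\qquad s_0=D/\log^3d.
\]
We interpolate $\mu$ linearly, so that it is $1$-Lipschitz. The three lemmas below hold on a common event of probability $1-o(1)$.

The cascade begins as a breadth-first search. It loses a factor of about $\theta$ in relative bias in each of about $L$ generations.

\begin{lemma}[Head Start]\label{lem:start}
We have $m(t)>0$ for $|S_0|\le t\le\ell$, and $\mu(s)\ge e^{-H-O(L)}$ for $d^{-2}\le s\le D$. If $\tau>0$, then also $|\mu(s)|\le e^{-H+o(H)}$ for $s\le3s_0$.
\end{lemma}

The remaining bias is then amplified. Informally, each class has mass $z^2$ within $z$ levels of the maximum support. A bias $\mu$ shifts the two classes apart by $2\theta\mu$, which creates a difference $4\theta\mu z$ in this mass. If $\mu$ grows like $e^{\omega s}$, the excess activations cancel $2\mu\sqrt{2\omega}\,z$ of that difference. Since the classes share one boundary, these terms must balance, and so $\omega=2\theta^2$. The next lemma makes this precise.

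\begin{lemma}[Amplification Rate]\label{lem:rate}
Let $\omega\to0$ with $H=O(\omega D)$. Let $s\in[3s_0,D]$ be a grid time with $\phi:=\mu(s)\le d^{-10}$. The following hold uniformly in $s$.
\begin{enumerate}
\item[(a)] If $\mu(s')\ge\phi e^{-\omega(s-s')}$ at all grid times $s'\in[d^{-2},s]$, then $(1-\theta)\sqrt{2\omega}\ge(2-o(1))\theta$.
\item[(b)] If $\mu(s')\le\phi e^{-\omega(s-s')}$ at all grid times $s'\le s$, then $(1-\theta)\sqrt{2\omega}\le(2+o(1))\theta$.
\end{enumerate}
\end{lemma}

Undoing the loss $e^{-H}$ therefore takes time $H/(2\theta^2)=p\ell^*$. The rest of the transition is short.

\begin{lemma}[Persistence]\label{lem:lock}
If $\mu\ge d^{-10}$ on $[s_1,D]$, then $\mu(s)\ge\min\{s-s_1,\ d-s\}-o(D)$ uniformly on $[s_1,D]$.
\end{lemma}
\begin{proof}
See Appendices~\ref{app:start}, \ref{app:rate} and~\ref{app:lock} for the three lemmas.
\end{proof}

\section{Conclusion}

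In a sparse SBM, MAS leaves the seed's community almost at once and returns to it after $\ell^*$ steps. The return comes from feedback among the nodes of nearly maximal support. Short-walk proxies do not capture this effect, and it lets one pass of a classical graph search recover communities at sublogarithmic degree.

\textbf{Limitations.}
We treat two assortative classes, polylogarithmic degree and queue-order ties. Heterophilic graphs, the threshold rule TAS and the hub cutoff in the implementation of \cite{CLR} are not covered. The homophily guarantee is asymptotic and allows a vanishing fraction of wrong edges. For fixed $\theta$ we prove lock-in for $\ell\gg\ell^*$, but do not identify a sharp constant. Finally, $\ell^*\ge n/(\log n)^{O(1)}$, so only the single-cascade construction runs in linear time.

\appendix
\section{Proofs of Theoretical Results}

We work in the setting of Section~\ref{sec:walk}, with $y_v=1$. The letters $c$ and $C$ denote positive constants. A quantity is \emph{negligible}, written $\mathrm{negl}$, if it is $O(d^{-K})$ for every fixed $K$. Since $D\theta^2=H\ell/(2\ell^*)$, the assumptions give
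\begin{equation}\label{eq:par}
d\theta^2\ge D\theta^2\ge cH\ge d^{c},\qquad H\le(\tfrac12-c)\log n,\qquad \log n=O(d\log d).
\end{equation}
They also give $\log d=o(L)$ and $L=O(H)$, with $L=o(H)$ when $\tau>0$.

Let $\Pi$ be a unit-rate Poisson process with points $T_1<T_2<\cdots$, and let $X_x=\Pi(x)-x$. We call $\Pi(x)$ the \emph{level} of the path at time $x$. Let $\nu$ be $d$ times the law of $\Pi$, and call $\nu$-measure \emph{mass}. With $W=\sqrt D\log d$, Bernstein's maximal inequality gives
\begin{equation}\label{eq:W}
\nu\Bigl(\sup_{x\le2D}|X_x|\ge W\Bigr)=\mathrm{negl}.
\end{equation}

\subsection{Poisson Representation of the Cascade}\label{app:rep}

Replace each edge probability $q$ by $1-e^{-q}$. The two graph laws are at squared Hellinger distance $O(n^2p^3)=o(1)$, so it suffices to treat the new one.

Give every node an independent copy of $\Pi$, and define the \emph{clocks} $\Lambda^\pm(t)=p(t\pm\theta m(t))$. When $u_t$ is activated, join it to an inactive node $w$ exactly when the process of $w$ has a point in $(\Lambda^{y_w}(t-1),\Lambda^{y_w}(t)]$. This interval is unexplored and has length $p(1+\theta y_wy_{u_t})$. The construction therefore has the correct law.

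With high probability all degrees are below $J=\lceil d^2\rceil$, and the component of $v$ has $(1-o(1))n$ nodes. Hence MAS selects no node of support zero up to step $\ell$.

Suppose that $u_{i+1}$ lies outside the ball of radius $r+1$ around $v$. Suppose also that it is selected with support $b$, which it reached at step $i'\le i$. We then \emph{record} the value $i'$ at level $b$ and the value $i$ at level $b+1$. Let $c_j(t)$ be the largest value recorded at a level at most $j$ by $u_1,\dots,u_t$, or zero if there is none. Then $c_j(t)<t$, it is nondecreasing in $j$ and $t$, and it is either zero or larger than $|S_0|$.

For $s=pt$, put $a_j=pc_j(t)$ and $a_j^\pm=a_j\pm\theta\mu(a_j)$. For a function $f$, define the sets of paths
\[
\Omega_s[f]=\{T_j>a_j+\theta f(a_j)\ \text{for all }j\le J\},\qquad \Omega_s^\pm=\Omega_s[\pm\mu].
\]

\begin{lemma}[Mass Identity]\label{lem:mass}
There is a constant $C_0$ such that, with high probability, for all $1\le t\le\ell$ and $s=pt$,
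\begin{equation}\label{eq:mass}
\nu(\Omega_s^\pm)=d-s\mp\mu(s)+O\bigl(p\,d^{C_0}\sqrt t\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Set aside the ball of radius $r+1$ and all nodes that have two points in one explored interval. The expected number of the latter is at most $n^2(2p)^2$, so $d^{O(1)}$ nodes are set aside. For every other inactive node, the support equals the level at its own clock.

An active node $w$ violates a constraint that it recorded, so its path is outside $\Omega_s^{y_w}$. Now let $w$ be inactive. By the selection rule, each record $(b,i',i)$ forces $T_{b+1}>\Lambda^{y_w}(i)$ and $T_b>\Lambda^{y_w}(i'-1)$. Its path is therefore in $\Omega_s^{y_w}$, unless $w$ is adjacent to one of the nodes $u_{c_j(t)}$. There are at most $J^2$ such exceptions. Thus $(t\pm m(t))/2+O(d^{C})$ nodes of class $\pm$ have paths outside $\Omega_s^\pm$.

There are at most $(3n^2)^J$ possible threshold vectors. For a fixed one, let $\pi$ be the probability that a path violates it. The corresponding count is $\mathrm{Bin}(n-1,\pi/2)$. By Bernstein's inequality and a union bound, all these counts are within $C(\sqrt{n\pi J\log n}+J\log n)$ of $n\pi/2$. For the realized vector this first gives $n\pi=O(t+d^C)$, and then gives \eqref{eq:mass}.
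\end{proof}

From now on the realization of the cascade is fixed, and $\nu$ integrates only over an auxiliary path. We write $\eta=d^{C_0+1}n^{-1/2}$ for the largest error in \eqref{eq:mass}. Rounding a time to the grid changes the masses below by $O(\eta)$, and we do so without comment.

We use two further facts. First, each $T_j$ has density at most one. Moving every threshold by at most $\delta$ therefore changes a mass by $O(d^3\delta)$.

Second, let $f(0)=0$, $0\le f'\le1$ and $\int_0^sf'^2\le1$. Let $\nu_{\pm f}$ be $d$ times the law of a Poisson process of intensity $1\pm\theta f'$, and put $I_x=\int_0^xf'\,dX$. A time change gives $\nu(\Omega_s[\pm f])=\nu_{\pm f}(\Omega_s[0])$. For any event $B$ determined by the path on $[0,s]$,
\begin{equation}\label{eq:gir}
\nu_{\pm f}(B)=\nu(B)\pm\theta\int_BI_s\,d\nu+O\Bigl(d\int_0^sf'^2\Bigr).
\end{equation}
Indeed, the likelihood ratio $\mathcal E$ satisfies $\mathbb E(\mathcal E-1\mp\theta I_s)^2=e^{\xi}-1-\xi\le\xi^2$, where $\xi=\theta^2\int_0^sf'^2$.

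\subsection{Proof of Lemma~\ref{lem:start}}\label{app:start}

Let $t_1=n/d^3$, and let $K$ be a large constant.

\paragraph{Step 1: The First Generations.}
With high probability, any fixed number of generations around $v$ can be coupled with a Poisson$(d)$ branching tree in which a child's label has mean $\theta$ times that of its parent. On this tree MAS proceeds generation by generation. Generation $r+1$ is listed in uniformly random order, and later generations in the order of their parents. Since $d\theta^2\to\infty$, Chebyshev's inequality shows that generation $g$ has size $(1+o_P(1))d^g$ and label sum $(1+o_P(1))(d\theta)^g$.

We claim that all partial label sums within generation $g\ge r+1$ are at least $-o_P((d\theta)^{g-1})$. For $g=r+1$, the labels are conditionally i.i.d.\ with mean $(1+o_P(1))\theta^{r+1}$. Their partial sums are therefore at least $-O_P(\theta^{-r-1})$, which suffices by Assumption~\ref{as3}.

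For $g\ge r+2$, a partial sum equals $d\theta$ times a partial sum of the previous generation, plus a martingale, plus one incomplete family. By Kolmogorov's inequality, the last two terms are uniformly $O_P(d^{g/2})$. This is $o_P((d\theta)^{g-1})$ by Assumption~\ref{as3}, and the claim follows by induction. Hence, with high probability,
\begin{equation}\label{eq:base}
m(t)\ge d^{-2}\,t^{\log(d\theta)/\log d}\qquad(|S_0|\le t\le d^K).
\end{equation}

\paragraph{Step 2: The First Threshold.}
Let $d^K\le t\le t_1$, so that $s\le d^{-2}$. All thresholds are at most $2s$, and so $d-\nu(\Omega_s^\pm)=d\,a_1^\pm+O(ds^2)$. Adding the two cases of \eqref{eq:mass} gives
\begin{equation}\label{eq:c1}
c_1(t)=(1+o(1))\,t/d.
\end{equation}

\paragraph{Step 3: Positivity and the Lower Bound.}
Let $d^K<t\le\ell$, and suppose that $m>0$ on $[|S_0|,t)$. Then $a_j^+\ge a_j^-$ for all $j$. Suppose also that $m(t)\le\varepsilon n/4$, so that $\nu(\Omega_s^+)\ge\varepsilon d/2$.

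Define $x_0$ by $e^{-x_0}=\varepsilon/4$. Then $a_1^+\le x_0$. The function
\[
Q(x)=\mathbb P(T_j>a_j^-\text{ for all }2\le j\le J\mid T_1=x)
\]
is nondecreasing, so $\varepsilon/2\le Q(x_0)+e^{-x_0}$. By memorylessness, $e^{-x}Q(x)\ge e^{-x_0}Q(x_0)\ge\varepsilon^2/16$ for $x\le x_0$. We integrate over $x\in(a_1^-,a_1^+]$ to bound the mass of $\Omega_s^-\setminus\Omega_s^+$ from below. By \eqref{eq:mass},
\begin{equation}\label{eq:low}
m(t)\ge\frac{\varepsilon^2}{16}\,d\theta\,m(c_1(t))-O(d^{C_0}\sqrt t).
\end{equation}

Define $\alpha_-$ by $(2d)^{\alpha_-}=\varepsilon^2d\theta/32$. By \eqref{eq:par}, $\alpha_-\ge\frac12+c$. We prove by induction that $m(t)\ge d^{-2}(t\wedge t_1)^{\alpha_-}$ for $|S_0|\le t\le\ell$.

The base case is \eqref{eq:base}, and the bound is trivial when $m(t)>\varepsilon n/4$. Otherwise, \eqref{eq:c1} and monotonicity give $c_1(t)\ge(t\wedge t_1)/(2d)$. The first term of \eqref{eq:low} is then at least twice the required bound. The error is smaller than that bound when $K$ is large. This proves positivity, and it gives $\mu(s)\ge e^{-H-O(L)}$ for $s\ge d^{-2}$.

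By \eqref{eq:par}, $\eta/\mu(s)$ is consequently negligible on $[d^{-2},D]$. Moreover, $\mu\ge-\eta$ on $[0,D]$, after increasing $C_0$ if necessary.

\paragraph{Step 4: Upper Bound up to Time $d^{-2}$.}
On $[0,2s]$ with $s\le d^{-2}$, the suprema of the densities of $T_2,T_3,\dots$ sum to $O(s)$. Subtracting the two cases of \eqref{eq:mass} gives, for $d^K<t\le t_1$,
\[
|m(t)|\le d\theta\,|m(c_1(t))|+O(1/d)\max_{t'<t}|m(t')|+O(d^{C_0}\sqrt t).
\]
Define $\alpha_+\ge\frac12$ by $(d/2)^{\alpha_+}=4d\theta$. Induction with \eqref{eq:c1} gives $|m(t)|\le d^Kt^{\alpha_+}$. Therefore
\[
M_0:=\max_{s\le d^{-2}}|\mu(s)|\le e^{-H+O(L)}.
\]

\paragraph{Step 5: Upper Bound up to Time $3s_0$.}
Let $\tau>0$, so that $D\theta^2=O(H)$. Put
\[
\omega_1=(\theta\log d)^2,\qquad f(x)=d^5M_0(e^{\omega_1x}-1).
\]
Since $\omega_1\ge1/d$, we have $f>\mu$ on $[d^{-3}/3,d^{-2}]$. Since $\omega_1s_0=o(H)$, we also have $f(3s_0)\le e^{-H+o(H)}$, which is negligible. It remains to rule out a first grid time $s\in(d^{-2},3s_0]$ with $\mu(s)\ge f(s)$.

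At such a time all $a_j$ lie in $[d^{-3}/3,s)$, by \eqref{eq:c1}, and so $\mu(a_j)\le f(a_j)$. Let $\kappa$ be the first grid time $x$ at which the path is outside $\Omega_x[0]$. This is a stopping time. By \eqref{eq:mass}, $\nu(\kappa\le x)=x+\mathrm{negl}$ for $x\le s$. Monotonicity in the thresholds, \eqref{eq:gir} and optional stopping give
\[
\mu(s)\le\theta\int_{\kappa\le s}I_\kappa\,d\nu+\mathrm{negl}\cdot f(s).
\]

Up to time $x$, the martingale $I$ has jumps at most $f'(x)$ and variance at most $f'(x)^2/\omega_1$. By Bernstein's inequality, outside an event of probability $d^{-20}$,
\[
\sup_{x'\le x}|I_{x'}|\le Cf'(x)\bigl(\sqrt{\log d/\omega_1}+\log d\bigr).
\]
The exceptional event contributes $O(d^{-8}f'(x))$ to the $\nu$-integral of this supremum, by the Cauchy--Schwarz and Doob inequalities.

Split the range of $\kappa$ into intervals of length $1/\omega_1$, working backward from $s$. Summing the resulting geometric series gives
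\[
\mu(s)\le C\theta\bigl(\sqrt{\log d/\omega_1}+\log d\bigr)\min\{s,1/\omega_1\}\,f'(s)+\mathrm{negl}\cdot f(s).
\]
We have $\min\{s,1/\omega_1\}f'(s)\le Cf(s)$ and $\theta\log d\to0$. Hence $\mu(s)=o(f(s))$, a contradiction.\qed

\subsection{The Unbiased Front}\label{app:front}

A \emph{removal scheme} deletes paths at finitely many deterministic times, using only their past. At each such time it deletes all remaining paths above some level, possibly some at that level, and none below it.

Let $N(x)$ be the mass removed by time $x$. For $j\in\mathbb Z$, let $V_x(j)$ be the remaining mass at levels at least $j$, and put $U_x(j)=N(x)+V_x(j)$. Between removals, $U_{x+q}(j)=\mathbb E\,U_x(j-\Pi(q))$. At a removal, $U$ is replaced by $\max\{U,N\}$. Both operations preserve order, and $U\ge N$ always. For two schemes and $\delta\ge0$, it follows that
\begin{equation}\label{eq:comp}
N\le\widetilde N+\delta\ \text{ on }[0,x]\quad\Longrightarrow\quad U_x\le\widetilde U_x+\delta.
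\end{equation}

The \emph{unbiased scheme} removes mass $p$ at each positive grid time. Its quantities carry the superscript $0$, and
\begin{equation}\label{eq:rec}
V^0_0(j)=d\,\mathbf 1\{j\le0\},\qquad V^0_{x+p}(j)=\bigl(\mathbb E\,V^0_x(j-\Pi(p))-p\bigr)_+.
\end{equation}
Its \emph{front} is $b_x=\max\{j:V_x^0(j)>0\}$. Put $\zeta=9W/s_0=9D^{-1/2}\log^4d$, which tends to zero.

\begin{lemma}[Shape of the Front]\label{lem:front}
The following hold at grid times.
\begin{enumerate}
\item[(i)] For $x,x'\in[s_0,D+2s_0]$, we have $|b_{x'}-b_x-(x'-x)|\le1+\zeta|x'-x|$.
\item[(ii)] For each fixed $k\in(0,1]$, all $x\in[s_0,D+1]$ and all $z\in\mathbb Z$, we have $V_x^0(b_x-z)\le C_ke^{kz}$.
\item[(iii)] $\displaystyle\lim_{z\to\infty}\limsup_{n\to\infty}\sup_{x\in[s_0,D+1]}\bigl|z^{-2}V_x^0(b_x-z)-1\bigr|=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Approximate Concavity.}
Call a sequence $F$ \emph{single-crossing} if there are no $j<j'$ with $F(j)<0<F(j')$. Convolution with a Bernoulli law preserves this property. By taking limits, so does convolution with a Poisson law. Applying $y\mapsto(y-p)_+$ to two sequences does not reverse any sign of their difference.

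Fix a grid time $q>0$ and an integer $i$. The sequence $F_x(j)=V_x^0(j)-V_{x+q}^0(j+i)$ is single-crossing at $x=0$, and hence at all later grid times.

Given $x$, take $i=b_{x+q}-b_x+1$. Then $F_x(b_x)>0$, and $F_x(j)=0$ for $j>b_x$. Hence $F_x\ge0$. Since \eqref{eq:rec} preserves order, $F_{x'}\ge0$ for all $x'\ge x$. Thus
\begin{equation}\label{eq:conc}
b_{x'+q}-b_{x'}\le b_{x+q}-b_x+1\qquad(x'\ge x).
\end{equation}

\textbf{Flatness.}
We have $V^0_x(j)\ge\nu(\Pi(x)\ge j)-x$. By \eqref{eq:W}, this gives $b_x\ge x-W$ for $x\le D+3s_0$. Call $x$ \emph{good} if $b_x\le x+W$. Paths removed at time $x$ have level at least $b_x$. By \eqref{eq:W} again, every interval of length $s_0/4$ in this range contains a good time.

Let $x\in[s_0,D+2s_0]$ and $q\le s_0/8$, and put $\Delta=b_{x+q}-b_x-q$. Sum \eqref{eq:conc} over the $\lfloor s_0/(2q)\rfloor$ consecutive intervals of length $q$ that precede a good time in $[x/2,x]$. This gives $\lfloor s_0/(2q)\rfloor(\Delta-1)\le2W$.

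Using the intervals that follow a good time in $[x,x+s_0/4]$ gives $\lfloor s_0/(2q)\rfloor(\Delta+1)\ge-2W$. Hence $|\Delta|\le1+8Wq/s_0$. Longer intervals split into pieces of length between $s_0/20$ and $s_0/8$, and (i) follows.

\textbf{Profile.}
Fix $k\in(0,1]$. On the paths remaining at time $x$, stop the martingale
\[
\exp\{k(\Pi(x')-b_x)-(e^k-1)(x'-x)\},\qquad x'\ge x,
\]
at removal or at time $x+s_0$. By (i), the paths that survive contribute $o(1)$.

At each grid time $x'$, mass $p$ is removed. By (i), its levels lie in $[b_{x'},b_{x'}+3]$, except for paths with two or more jumps since $x'-p$. Those paths contribute $O(dp^2)=o(p)$ to the integral of $e^{k(\Pi(x')-b_{x'})}$. Summing over $x'$ and using (i), we obtain
\[
\int_{\text{remaining at }x}e^{-k(b_x-\Pi(x))}\,d\nu=\frac{e^{O(k)}+o(1)}{e^k-1-k},
\]
with an absolute constant in $O(k)$. Markov's inequality gives (ii).

For (iii), let $z\to\infty$ slowly with $n$. Divide the depth $b_x-\Pi(x)$ by $z$ and the mass by $z^2$. The Laplace transform of the resulting measure tends to $2/k^2$, which is the transform of $2w\,dw$ on $[0,\infty)$. By the continuity theorem, the mass of $[0,1]$ tends to one. This holds for every sufficiently slow sequence $z$ and every choice of $x$, which proves (iii).
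\end{proof}

\subsection{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

Put
\[
f(x)=\phi\,\frac{e^{\omega x}-1}{e^{\omega s}-1},\qquad \iota=d^{-10}\phi.
\]
By \eqref{eq:par}, $e^{-\omega s_0}$ is negligible and $d^{-1/2}\le\zeta=o(\sqrt\omega)$. By Lemma~\ref{lem:start}, $\eta=O(\iota)$. Also $\phi^2\le\iota$. On $[0,s]$, the hypotheses give $\mu\ge f-O(\iota)$ in case (a), and $\mu\le f+O(\iota)$ in case (b).

The sets $\Omega^\pm_{s'}$ define two removal schemes, each in its own clock $x=s'\pm\theta\mu(s')$. We mark their quantities with $\pm$. Let $Z$ be a large constant, let $z\in[Z,2Z)$ be an integer, and put $j=b_s-z$. We estimate
\[
\mathcal D=V^+_{s+\theta\phi}(j)-V^-_{s-\theta\phi}(j)
\]
in two ways. Steps 1 and 2 use how much mass each class has lost. Step 3 uses the fact that the classes share their thresholds.

\paragraph{Step 1: Perturbing the Removal Schedule.}
For $|\gamma|\le1$, let the scheme $[\gamma]$ remove at grid times, with $N(x)=x+\gamma f(x)$, up to time $s+1$. We claim that, for $|x-s|\le\phi$,
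\begin{equation}\label{eq:pert}
U_x^{[\gamma]}(j)=U_x^0(j)+\gamma\phi\bigl(1-\sqrt{2\omega}\,(z+O(1))\bigr)+O(\iota).
\end{equation}
For large $n$, the term $O(1)$ is bounded independently of $Z$.

First we show that $b_x^{[\gamma]}=b_x+O(1)$ on $[s_0+1,s+1]$. By \eqref{eq:comp}, $V^{[\gamma]}-V^0=o(1)$ uniformly. Lemma~\ref{lem:front}(iii) then gives $b_x^{[\gamma]}\ge b_x-O(1)$.

By Lemma~\ref{lem:front}(i), $V_{x'}^{[\gamma]}(b_x+3)=o(1)$ for $x'\in[x-1,x]$. In each step of this interval, the mass that enters levels at least $b_x+4$ is $o(p)+O(dp^2)$, while mass $(1+o(1))p$ is removed from the top. The mass at these levels thus falls by at least $p/2$ per step until it vanishes, and then stays zero. Hence $b_x^{[\gamma]}<b_x+4$.

Next, iterating the recursion for $U$ expresses $U_x^{[\gamma]}(j)$ as the value of an optimal stopping problem for the walk $j-\Pi(q)$ on the grid. Stopping at $q<x$ pays $N(x-q)$, and reaching $q=x$ pays $d\,\mathbf 1\{j-\Pi(x)\le0\}$. It is optimal to stop at the first time $\sigma_\gamma$ at which $j-\Pi(q)>b_{x-q}^{[\gamma]}$, or at $x$ if there is none. Using each optimal rule in the other problem gives
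\[
\gamma\,\mathbb Ef(x-\sigma_0)\le U_x^{[\gamma]}(j)-U_x^0(j)\le\gamma\,\mathbb Ef(x-\sigma_\gamma).
\]

For $q\le s_0$ we have $|b^{[\gamma]}_{x-q}-b_s+q|\le C+\zeta q$. After truncation at $s_0$, both stopping times therefore lie between the first passage times of $(1\pm\zeta)q-\Pi(q)$ over $z\mp(C+1)$. These processes have no upward jumps. By the exponential martingale, their passage times $\sigma$ over $y>0$ satisfy $\mathbb Ee^{-\omega\sigma}=e^{-k_\pm y}$, where $k_\pm>0$ solves
\[
(1\pm\zeta)k+e^{-k}-1=\omega.
\]
Since $\zeta=o(\sqrt\omega)$, we have $k_\pm\sim\sqrt{2\omega}$. The truncation error is negligible, and \eqref{eq:pert} follows.

\paragraph{Step 2: Comparison with the Two Classes.}
By \eqref{eq:mass}, at $x=s'\pm\theta\mu(s')$ we have
\begin{equation}\label{eq:own}
N^\pm(x)=x\pm(1-\theta)\mu(s')+O(\eta).
\end{equation}
If $|\mu(s')|\le2\phi$, then $f(x)=f(s')+O(\iota)$. Otherwise we are in case (a), and $\mu(s')>2\phi\ge f(x)$. In case (a), \eqref{eq:comp} therefore gives
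\[
U^+\ge U^{[1-\theta]}-O(\iota),\qquad U^-\le U^{[\theta-1]}+O(\iota).
\]
In case (b), both comparisons are reversed.

Let $\rho_z=V_s^0(j-1)-V_s^0(j)$. Near time $s$ the unbiased front is above $j$, so
\[
U^0_{s+\theta\phi}(j)-U^0_{s-\theta\phi}(j)=2\theta\phi\rho_z+O(d\iota).
\]
Also, $N^+(s+\theta\phi)-N^-(s-\theta\phi)=2\phi+O(\iota)$. Combining these facts with \eqref{eq:pert}, we find in case (a) that
\begin{equation}\label{eq:dir}
\frac{\mathcal D}{2\phi}\ge\theta(\rho_z-1)-(1-\theta)\sqrt{2\omega}\,(z+O(1)).
\end{equation}
The reverse inequality holds in case (b).

\paragraph{Step 3: The Shared Boundary.}
Let $B=\Omega_s[0]\cap\{T_j\le s\}$. By definition,
\[
V^\pm_{s\pm\theta\phi}(j)=\nu\bigl(\Omega_s^\pm\cap\{T_j\le s\pm\theta\phi\}\bigr)+O(\eta).
\]
Replace $\mu$ by $f$ in the thresholds, and change time. In case (a), monotonicity and \eqref{eq:gir} give
\begin{equation}\label{eq:neu}
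\mathcal D\le\nu_f(B)-\nu_{-f}(B)+O(d^3\iota)=2\theta\int_BI_s\,d\nu+o(\theta\phi).
\end{equation}
The reverse inequality holds in case (b). We show that the integral is $o(\phi)$.

Let $1\le q\le s_0$. Since $\mu\ge-\eta$, equations \eqref{eq:own} and \eqref{eq:comp} give $U^-\le U^0+O(\eta)$. The minus clock equals $s-q$ at some time $s'\in[s-q-\eta,s]$. There $\mu(s')\le\phi+q+\eta$, by the Lipschitz property. Hence
\[
V^-_{s-q}\le V^0_{s-q}+q+1.
\]
We have $B\subseteq\Omega_s^-$, because every $\mu(a_i)$ is nonnegative. Independence of increments and Lemma~\ref{lem:front}(i)--(ii) now give, for fixed $k\in(0,1]$ and all $i\ge0$,
\begin{align*}
\nu\bigl(B,\ \Pi(s)-\Pi(s-q)=i\bigr)
&\le V^-_{s-q}(j-i)\,\mathbb P(\Pi(q)=i)\\
&\le\bigl(C_{k,Z}\,e^{k(i-q+\zeta q)}+q+1\bigr)\,\mathbb P(\Pi(q)=i).
\end{align*}
Taking $q=1$ shows that $\nu(B)=O(1)$, and that $\int_B|X_s-X_{s-q}|\,d\nu=O(1)$ for $q\le1$.

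Fix $\delta\in(0,1)$. We have $\mathbb P(|X_q|>\delta q)\le2e^{-c\delta^2q}$ and $\mathbb Ee^{4kX_q}=e^{O(k^2q)}$. Choose $k$ small in terms of $\delta$, and apply H\"older's inequality on the event $|X_q|>\delta q$. This gives
\[
\int_B|X_s-X_{s-q}|\,d\nu\le\delta q\,\nu(B)+C_{\delta,Z}\qquad(q\le s_0).
\]

Integration by parts gives
\[
I_s=f'(0)X_s+\int_0^sf''(s-q)(X_s-X_{s-q})\,dq,\qquad f''(s-q)\le2\phi\omega^2e^{-\omega q}.
\]
The first term and the range $q>s_0$ contribute $\mathrm{negl}\cdot\phi$ to the $\nu$-integral. Thus
\[
\int_B|I_s|\,d\nu\le2\phi\bigl(\delta\nu(B)+C_{\delta,Z}\,\omega+\mathrm{negl}\bigr).
\]
Since $\omega\to0$ and $\delta$ is arbitrary, this is $o(\phi)$.

\paragraph{Step 4: Choice of Depth.}
In case (a), \eqref{eq:dir} and \eqref{eq:neu} yield
\[
(1-\theta)\sqrt{2\omega}\,(z+O(1))\ge\theta(\rho_z-1-o(1)).
\]
The reverse holds in case (b). By Lemma~\ref{lem:front}(iii), the ratio of $\sum_{Z\le z<2Z}\rho_z$ to $\sum_{Z\le z<2Z}2z$ tends to one as $n\to\infty$ and then $Z\to\infty$. Choose $z$ to maximize $\rho_z/z$ in case (a), and to minimize it in case (b). Letting $n\to\infty$ and then $Z\to\infty$ proves both claims.\qed

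\subsection{Proof of Lemma~\ref{lem:lock}}\label{app:lock}

Fix $\delta\in(0,\varepsilon)$. Suppose that $\mu\ge M\ge d^{-10}$ on $[s_2,D]$, and let $s\in[s_2+2\delta D,D]$. If $\nu(\Omega_s^+)<1$, then \eqref{eq:mass} gives $\mu(s)\ge d-s-2$. In Steps 1 and 2 we assume that $\nu(\Omega_s^+)\ge1$.

\paragraph{Step 1: A Log-Concave Interpolation.}
Using the thresholds at time $s$, let $\mathcal J=\{j\le J:a_j\ge s_2\}$. Define
\[
\Sigma(y)=\nu\Bigl(\Omega^-_{s_2+\delta D}\cap\{T_j>a_j^-+y\ \text{for all }j\in\mathcal J\}\Bigr).
\]
This function is nonincreasing. The vector $(T_1,\dots,T_J)$ has a log-concave density, and the constraints are jointly convex in this vector and $y$. Marginals of log-concave functions are log-concave \cite{Pre}, so $\Sigma$ is log-concave.

We claim that, up to negligible errors,
\begin{align}
\Sigma(2\theta M)&\ge d-s-\mu(s),\label{eq:S1}\\
\Sigma(0)&\le d-s+\mu(s),\label{eq:S2}\\
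\Sigma(2\theta M-2W)&\ge d-s_2-\delta D.\label{eq:S3}
\end{align}
The set in \eqref{eq:S1} contains $\Omega_s^+$, which proves the first bound.

For \eqref{eq:S2}, consider a path that is counted by $\Sigma(0)$ but is not in $\Omega^-_s$. It is removed after time $s_2+\delta D$ by some record $(b,i',i)$. Since $b+1\in\mathcal J$, we have $T_{b+1}>\Lambda^-(i)$. Hence $T_b\le\Lambda^-(i')$. This forces $b\notin\mathcal J$, and so $pi'<s_2$. The path therefore has a gap of length at least $(1-\theta)\delta D/2$ among its first $J$ points. Such paths have negligible mass.

For \eqref{eq:S3}, the bound $\nu(\Omega_s^+)\ge1$ and \eqref{eq:W} imply $a_j^+\le j+W$ for all $j$. A violated constraint then forces $T_j\le a_j^+-2W\le j-W$, and so $X_{T_j}\ge W$ with $T_j\le2D$. This has negligible mass. Finally, \eqref{eq:mass} and the positivity of $\mu$ bound the mass of $\Omega^-_{s_2+\delta D}$ from below.

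\paragraph{Step 2: Gain over One Window.}
If $\theta M\ge W$, then \eqref{eq:S2} and \eqref{eq:S3} give
\begin{equation}\label{eq:fin}
\mu(s)\ge s-s_2-\delta D-\mathrm{negl}.
\end{equation}
Suppose instead that $\theta M<W$ and $\mu(s)<\delta D/4$. Then $\Sigma(2\theta M-2W)\ge\Sigma(2\theta M)+\delta D/2$, and $\Sigma(2\theta M)\ge\varepsilon d/2$. Concavity of $\log\Sigma$ gives
\[
\frac{C(\mu(s)+\mathrm{negl})}{d}\ge\log\frac{\Sigma(0)}{\Sigma(2\theta M)}
\ge\frac{\theta M}{W}\log\frac{\Sigma(2\theta M-2W)}{\Sigma(2\theta M)}
\ge\frac{\theta M}{W}\cdot\frac{\delta D}{4d}.
\]
By \eqref{eq:par}, $\theta D/W=\theta\sqrt D/\log d\ge d^{2c_*}$ for a constant $c_*>0$ that does not depend on $\delta$. Thus $\mu(s)\ge d^{c_*}M$ for large $n$.

\paragraph{Step 3: Iteration.}
In all cases, $\mu\ge\min\{d^{c_*}M,\delta D/4\}$ on $[s_2+2\delta D,D]$. Start from $s_2=s_1$ and $M=d^{-10}$. After at most $\lceil11/c_*\rceil$ rounds we reach $M=\delta D/4$, for which $\theta M\ge W$.

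One more round, using \eqref{eq:fin}, gives $\mu(s)\ge\min\{s-s_1,d-s\}-C\delta D$, with $C$ independent of $\delta$. At earlier times this bound follows from $\mu\ge0$. Letting $\delta\to0$ completes the proof.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}

Since $m$ is $1$-Lipschitz, it suffices to prove the theorem with $(1-\varepsilon)\ell$ in place of $\ell$, for each fixed $\varepsilon>0$. We may therefore use the setting of Section~\ref{sec:walk}. Put $s^*=p\ell^*=H/(2\theta^2)$, and fix $\delta\in(0,1/2)$.

\paragraph{Lower Bound.}
Take $\omega=2(1-\delta)\theta^2$ if $\tau>0$, and $\omega=\theta^2\sqrt{\ell^*/\ell}$ if $\tau=0$. In both cases $\omega\to0$ and $H=O(\omega D)$, while the conclusion of Lemma~\ref{lem:rate}(a) fails for large $n$.

By Lemma~\ref{lem:start}, $\mu\ge\phi_0=e^{-H-O(L)}$ on $[d^{-2},D]$. Let
\[
F(s)=\min\{\phi_0e^{\omega(s-3s_0)},\ d^{-10}\}.
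\]
A first grid time $s\ge d^{-2}$ with $\mu(s)<F(s)$ would exceed $3s_0$ and satisfy the hypothesis of Lemma~\ref{lem:rate}(a). Hence there is no such time.

It follows that $\mu\ge d^{-10}$ from time $s_1=s^*/(1-\delta)+o(D)$ until $D$. Lemma~\ref{lem:lock} and positivity then give
\[
\mu(s)\ge\min\bigl\{(s-s^*/(1-\delta))_+,\ d-s\bigr\}-o(D)\qquad(s\le D).
\]

\paragraph{Upper Bound.}
The sum of all labels is $O_P(\sqrt n)$, so $m(t)\le n-t+o_P(\ell)$. If $\tau=0$, the trivial bound $m(t)\le t$ finishes the proof.

If $\tau>0$, take $\omega=2(1+\delta)\theta^2$. Since $\theta\to0$, the conclusion of Lemma~\ref{lem:rate}(b) fails for large $n$. By Lemma~\ref{lem:start}, $\mu<\phi_1=e^{-H+o(H)}$ on $[0,3s_0]$.

Suppose that $s$ is the first grid time with $\mu(s)\ge\phi_1e^{\omega s}$, and that $\phi_1e^{\omega s}\le d^{-11}$. Then $s>3s_0$, $\mu(s)\le d^{-10}$, and the hypothesis of Lemma~\ref{lem:rate}(b) holds. This is a contradiction.

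Thus $\mu\le d^{-10}$ on $[0,D]$ up to time $s^*/(1+\delta)-o(D)$. The Lipschitz property gives
\[
\mu(s)\le\bigl(s-s^*/(1+\delta)\bigr)_++o(D).
\]
Letting $\delta\to0$ in the two bounds proves Theorem~\ref{thm:main}.\qed

\paragraph{The Corollaries.}
For Corollary~\ref{cor:rec}(i), take $t=\lfloor(1+\tau)n/2\rfloor$, where $m(t)=(1-\tau)n/2+o_P(n)$. Part (ii) is immediate from the theorem.

For Corollary~\ref{cor:hom}(i), all activated nodes have co-activation count one, so each seed selects $k$ of them uniformly at random. By Markov's inequality, the conclusion of the theorem holds for all but $o_P(n)$ seeds. For such a seed, each selected node shares its label with probability $\frac12+\frac{m(\ell)}{2\ell}+o(1)$.

The selections of different seeds are independent given the graph, so their overall agreement rate concentrates. The expected number of mutual selections is $O(nk^2/\ell)=o(nk)$. Symmetrization therefore does not change the limit.

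For Corollary~\ref{cor:hom}(ii), we may assume that $\tau<1$. By the theorem, each of the segments $[\tau n,(1+\tau)n/2]$ and $[(1+\tau)n/2,n]$ of the order carries a single label, with $o_P(n)$ exceptions. Together they contain $(1-\tau-o_P(1))kn$ edges that join equal labels.\qed

\end{document}
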